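Claude

*Autonomous unpublished manuscript*

Methodology article

# A first-step proof of Dominated Coupling From The Past for linearly dominated birth-death reaction networks

## Abstract

**Background:** The DCFTP-SSA of Hemberg and Barahona samples the stationary distribution of the Master Equation (ME) for a class of reaction networks. Its proof relies on a general theorem of Kendall and Møller. To apply that theorem, one must first know that a thinned process reproduces the network dynamics and that these dynamics converge to equilibrium.

**Results:** We give a proof that needs neither fact. Conditioning on the most recent reaction gives a linear identity for the law of the output, and summing this identity gives the stationary ME. The only outside result used is a textbook criterion for countable Markov chains. The proof covers irreducible networks of unit births and linear deaths whose birth propensities, monotone or not, are bounded by those of a linear network with a stationary distribution of finite mean. The past of the linear network is generated with its time-reversed rates. When its stationary distribution is product Poisson, as the original theorem assumes, this is the published algorithm. We also show that the Poisson premise holds exactly when the bounds are constant, and that with other linear bounds the published procedure can be biased.

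**Conclusion:** For these networks, termination, exactness and the existence of the stationary distribution follow from one ordering lemma and one conditioning step.

## Background

Gene regulatory networks operate with few molecules and are commonly modelled as Markov jump processes. Gillespie's Stochastic Simulation Algorithm (SSA) [1] simulates such a process exactly, but a run of fixed length only approximates its stationary distribution. Coupling From The Past, due to Propp and Wilson [2], removes this error. Its dominated version (DCFTP), due to Kendall and Møller [3,4], applies to unbounded state spaces. Hemberg and Barahona combined DCFTP with the SSA [5] and later stated a correctness theorem for the resulting DCFTP-SSA [6, Theorem 6].

Their proof checks in six cases that a partial order is preserved, and then invokes Theorem 2.1 of [4]. The proof of that theorem is short, and it is the simplest earlier route to the result that we know. Much of the work, however, lies in its hypotheses, because it identifies the output as the limit of a process already known to converge to the target. Related treatments also rely on an equilibrium obtained separately. Huber [7] places a stationary target path under the dominating one, in a setting where both are reversible. Masanet and Moyal [8] reduce their algorithm to a backward coupling theorem for uniformly ergodic chains. Mueller and Corcoran [9] apply the Propp–Wilson argument to reaction networks with finitely many states.

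Here we show directly that the law of the output solves the stationary ME. The underlying idea is Letac's principle that a limit of backward compositions of random maps satisfies a fixed-point equation in law [10,11]. It has a version for maps driven by a Markov chain [12], and it is related to Huber's notion of local correctness [13]. Our contribution is to write this equation for the DCFTP-SSA and to observe that the dominating rates cancel when it is summed. The proof never constructs a trajectory of the target network.

## Preliminaries and definitions

### Dominated Coupling From The Past (DCFTP)

A DCFTP algorithm generates the past of a dominating process $\mathbf D$ and attaches a random mark to each jump. At time $-T$ it starts a lower path $\mathbf L^{-T}$ from $\mathbf 0$ and an upper path $\mathbf U^{-T}$ from $\mathbf D_{-T}$. It increases $T$, reusing the same jumps and marks, until the two paths agree at time $0$.

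The general theorem ([4], quoted as Theorem 1 in [6]) has the following hypotheses.

- $\mathbf D$ is stationary and has $\mathbf 0$ as an ergodic atom, so that it visits $\mathbf 0$ almost surely.
- *Sandwiching:* a target path $\mathbf X$, driven by the same jumps and marks and started between the lower and upper paths, stays between them.
- *Funneling:* lower and upper paths started earlier stay between those started later.
- The law of $\mathbf X_t$ converges to a stationary distribution.

We do not use this theorem. Since Theorem 6 of [6] also asserts that its hypotheses hold, we recover them in Corollary 7.

### Stochastic Simulation Algorithm (SSA)

**Definition 1 (Reaction network)** *A network $\mathcal N$ on $m$ species consists of reactions $R_1,\dots,R_r$ with stoichiometries $\nu_i\in\mathbb Z^m$ and propensities $\Phi_i:\mathbb N^m\to[0,\infty)$. Its SSA process is the Markov chain on $\mathbb N^m$ in which $R_i$ moves $\mathbf x$ to $\mathbf x+\nu_i$ at rate $\Phi_i(\mathbf x)$.*

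Here $\mathbb N=\{0,1,\dots\}$, and functions of the state are set to zero outside $\mathbb N^m$. The stationary ME for a distribution $\mu$ is

$$\sum_{i=1}^r\big[\mu(\mathbf x-\nu_i)\Phi_i(\mathbf x-\nu_i)-\mu(\mathbf x)\Phi_i(\mathbf x)\big]=0\qquad\text{for all }\mathbf x. \tag{1}$$

The following standard fact is the only outside result in the proof of the main theorem.

**Theorem 2 (Balance criterion)** *Let an irreducible continuous-time Markov chain on $\mathbb N^m$ have jump rates $q(\mathbf x,\mathbf y)$ and finite total rates $q(\mathbf x)$. Suppose that a probability distribution $\mu$ satisfies*

$$\mu(\mathbf x)q(\mathbf x)=\sum_{\mathbf y\ne\mathbf x}\mu(\mathbf y)q(\mathbf y,\mathbf x)\ \text{ for all }\mathbf x,\qquad \sum_{\mathbf x}\mu(\mathbf x)q(\mathbf x)<\infty .$$

*Then $\mu$ is positive and is the unique stationary distribution. From any initial state, the chain almost surely visits every state and makes finitely many jumps in each bounded time interval.*

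**Proof** The measure $\mu q$ is finite and invariant for the jump chain, which is therefore recurrent. See [14, Sections 1.5, 1.7, 2.7 and 3.5]. □

## Proof of the DCFTP-SSA for linearly dominated networks

### Partial ordering

Write $\mathbf x\preceq\mathbf y$ if $x_j\le y_j$ for all $j$. For $\mathbf l\preceq\mathbf u$, the *box* $[\mathbf l,\mathbf u]$ is the non-empty finite set of states $\mathbf x$ with $\mathbf l\preceq\mathbf x\preceq\mathbf u$. The unit vectors are denoted by $\mathbf e_j$.

### Assumptions on the network

(a) Each reaction is a birth, $\nu_i=\mathbf e_j$, or a death, $\nu_i=-\mathbf e_j$.

(b) The SSA process is irreducible on $\mathbb N^m$.

(c) A death of species $j$ has propensity $\Phi_i(\mathbf x)=k_ix_j$ with $k_i>0$.

(d) Each birth propensity satisfies $\Phi_i\le\tilde\Phi_i$, where $\tilde\Phi_i$ is affine. Its coefficients are necessarily non-negative.

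The *linearized network* $\tilde{\mathcal N}$ has the same reactions, with propensities $\tilde\Phi_i$ for births and $\tilde\Phi_i=\Phi_i$ for deaths. (With faster deaths it could fall below a path that it is meant to dominate.) We require it to be stable:

(e) The stationary ME of $\tilde{\mathcal N}$ has a probability solution $\tilde\pi$ with finite mean.

These conditions all hold in the setting of [6], which further assumes that the propensities are (anti-)monotone and that $\tilde\pi$ is multivariate, that is, product, Poisson.

Since each $\tilde\Phi_i$ is non-decreasing,

$$\Phi_i(\mathbf x)\le\tilde\Phi_i(\mathbf d)\qquad\text{whenever }\mathbf x\preceq\mathbf d. \tag{2}$$

Put $\theta=\sum_i\tilde\Phi_i$. By (e), $\sum_{\mathbf d}\tilde\pi(\mathbf d)\theta(\mathbf d)<\infty$. By (b) and (d), $\tilde{\mathcal N}$ is irreducible, so $\theta$ and $\tilde\pi$ are positive everywhere.

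### Dominating process and update rule

The past of the dominating process is $\mathbf D_{-t}=\breve{\mathbf D}_t$. The *backward chain* $\breve{\mathbf D}$ starts from $\tilde\pi$ and undoes $R_i$, moving from $\mathbf d$ to $\mathbf d-\nu_i$, at rate

$$\breve\Phi_i(\mathbf d)=\frac{\tilde\pi(\mathbf d-\nu_i)\,\tilde\Phi_i(\mathbf d-\nu_i)}{\tilde\pi(\mathbf d)} . \tag{3}$$

These are the usual time-reversed rates, used for perfect sampling in [15], for example. Lemma 6 will show that for Poisson $\tilde\pi$ they give the SSA process of $\tilde{\mathcal N}$, as in [6].

By the stationary ME of $\tilde{\mathcal N}$, the total rate of the backward chain at $\mathbf d$ is $\theta(\mathbf d)$. By (3), its flow into $\mathbf d$ under $\tilde\pi$ is $\tilde\pi(\mathbf d)\theta(\mathbf d)$. It is irreducible, because its transitions are those of $\tilde{\mathcal N}$ reversed. Thus Theorem 2 applies to $\breve{\mathbf D}$.

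An *event* $\omega=(\mathbf d,i,M)$ consists of a reaction $R_i$, the state $\mathbf d$ of the dominating process just before it, with $\tilde\Phi_i(\mathbf d)>0$, and a mark $M\in(0,1)$. Put $w=M\tilde\Phi_i(\mathbf d)$. The event acts on states and boxes inside $[\mathbf 0,\mathbf d]$ by

$$\phi_\omega(\mathbf x)=\mathbf x+\nu_i\,1\{w<\Phi_i(\mathbf x)\}, \tag{4}$$

$$F_\omega[\mathbf l,\mathbf u]=\Big[\,\mathbf l+\nu_i\,1\{w<\min_{[\mathbf l,\mathbf u]}\Phi_i\},\ \ \mathbf u+\nu_i\,1\{w<\max_{[\mathbf l,\mathbf u]}\Phi_i\}\Big]. \tag{5}$$

In particular, $F_\omega\{\mathbf x\}=\{\phi_\omega(\mathbf x)\}$.

Rule (4) is Eq. (9) of [6]. In rule (5), each endpoint uses its own propensity when $\Phi_i$ is monotone, and that of the other endpoint when $\Phi_i$ is anti-monotone. This is the cross-over scheme [3,16] of Eq. (11) in [6]. We read that equation as the proof in [6] does, with the propensities exchanged and the states left in place. Writing the rule with a minimum and a maximum is a known device [4,17].

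Let $\mathbf d_0,\mathbf d_1,\dots$ be the successive states of $\breve{\mathbf D}$, and let its $n$th jump undo $R_{i_n}$, so that $\mathbf d_{n-1}=\mathbf d_n+\nu_{i_n}$. Take independent uniform marks $M_n$, independent of $\breve{\mathbf D}$, and set

$$\omega_n=(\mathbf d_n,i_n,M_n),\qquad K_n=F_{\omega_1}\circ\dots\circ F_{\omega_n}[\mathbf 0,\mathbf d_n]. \tag{6}$$

If $\breve{\mathbf D}$ makes $n(T)$ jumps by time $T$, then $K_{n(T)}=[\mathbf L_0^{-T},\mathbf U_0^{-T}]$. The DCFTP-SSA computes this box for $T=1,2,4,\dots$ until it is a single point, and returns that point.

### Proof

**Lemma 3 (Nested boxes)** *Let $\omega=(\mathbf d,i,M)$ be an event. Then $F_\omega$ maps boxes inside $[\mathbf 0,\mathbf d]$ to boxes inside $[\mathbf 0,\mathbf d+\nu_i]$, and it preserves inclusion.*

**Proof** Two nested boxes give a chain

$$\mathbf 0\preceq\mathbf l\preceq\mathbf l'\preceq\mathbf u'\preceq\mathbf u\preceq\mathbf d .$$

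We must show that it stays ordered when $\mathbf 0$ is kept fixed, the four middle terms move by (5), and $\mathbf d$ moves to $\mathbf d+\nu_i$. Only one coordinate $j$ changes.

For a birth, the four extrema compared with $w$ are non-decreasing along the chain. Hence so are the six increments.

For a death, the extrema are attained at the endpoints, and $0<w<k_id_j$. So all six $j$th coordinates undergo the same map $n\mapsto n-1\{w<k_in\}$. This map lowers each integer by $0$ or $1$ and is therefore non-decreasing. □

**Theorem 4 (DCFTP-SSA)** *Under assumptions (a)–(e), the network $\mathcal N$ has a unique stationary distribution $\pi$. The DCFTP-SSA with backward rates (3), listed as Algorithm 5, stops almost surely and returns a sample from $\pi$.*

**Proof** *Termination.* Lemma 3 gives $F_{\omega_{n+1}}[\mathbf 0,\mathbf d_{n+1}]\subseteq[\mathbf 0,\mathbf d_n]$, and hence

$$[\mathbf 0,\mathbf d_0]=K_0\supseteq K_1\supseteq K_2\supseteq\cdots .$$

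By Theorem 2, almost surely $\mathbf d_n=\mathbf 0$ for some $n$, and then $K_n$ is a single point. The boxes are non-empty, so they are eventually all equal to one set $\{\mathbf Z\}$, with $\mathbf Z\preceq\mathbf d_0$. Since $n(T)$ is finite and tends to infinity, the algorithm stops and returns $\mathbf Z$.

*Law of the output.* Put

$$\rho(\mathbf d,\mathbf x)=P(\mathbf d_0=\mathbf d,\ \mathbf Z=\mathbf x),\qquad \mu(\mathbf x)=\sum_{\mathbf d}\rho(\mathbf d,\mathbf x).$$

Let $\mathbf Z'\preceq\mathbf d_1$ be the point obtained in the same way from $\mathbf d_1,\omega_2,\omega_3,\dots$, that is, with the most recent event removed. Taking $n$ large in (6) gives $\mathbf Z=\phi_{\omega_1}(\mathbf Z')$.

For $\mathbf d=\mathbf c+\nu_i$, the Markov property of the backward chain and (3) give

$$P(\mathbf d_0=\mathbf d,\ i_1=i,\ \mathbf Z'=\mathbf y)=\tilde\pi(\mathbf d)\,\frac{\breve\Phi_i(\mathbf d)}{\theta(\mathbf d)}\,\frac{\rho(\mathbf c,\mathbf y)}{\tilde\pi(\mathbf c)}=\frac{\tilde\Phi_i(\mathbf c)\,\rho(\mathbf c,\mathbf y)}{\theta(\mathbf d)} .$$

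Given this outcome, $M_1$ is still uniform. By (2) and (4), $\mathbf Z$ then equals $\mathbf y+\nu_i$ with probability $\Phi_i(\mathbf y)/\tilde\Phi_i(\mathbf c)$, and equals $\mathbf y$ otherwise. Therefore

$$\theta(\mathbf d)\rho(\mathbf d,\mathbf x)=\sum_{(\mathbf c,i):\ \mathbf c+\nu_i=\mathbf d}\Big[\rho(\mathbf c,\mathbf x-\nu_i)\,\Phi_i(\mathbf x-\nu_i)+\rho(\mathbf c,\mathbf x)\big(\tilde\Phi_i(\mathbf c)-\Phi_i(\mathbf x)\big)\Big]. \tag{7}$$

The bracket vanishes when $\tilde\Phi_i(\mathbf c)=0$, by (2) and $\mathbf Z\preceq\mathbf d_0$. Every other pair $(\mathbf c,i)$ occurs for exactly one state $\mathbf d$. Summing (7) over $\mathbf d$ thus gives

$$\sum_{\mathbf d}\theta(\mathbf d)\rho(\mathbf d,\mathbf x)=\sum_{\mathbf c}\theta(\mathbf c)\rho(\mathbf c,\mathbf x)+\sum_i\big[\mu(\mathbf x-\nu_i)\Phi_i(\mathbf x-\nu_i)-\mu(\mathbf x)\Phi_i(\mathbf x)\big].$$

The two sums containing $\theta$ are equal and at most $E\,\theta(\mathbf d_0)<\infty$. Cancelling them leaves the stationary ME (1).

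Finally, (2) gives $E\sum_i\Phi_i(\mathbf Z)\le E\,\theta(\mathbf d_0)<\infty$. By Theorem 2, $\mu$ is the unique stationary distribution of $\mathcal N$. □

### Algorithm

The proof of correctness is now complete. We list the procedure and match it with the published one.

**Algorithm 5 (DCFTP-SSA)** *Given a network satisfying (a)–(e):*

1. Draw $\breve{\mathbf D}_0$ from $\tilde\pi$ and set $T=1$.
2. Continue $\breve{\mathbf D}$ up to time $T$ with the rates (3). Give each new jump a uniform mark, keeping all earlier jumps and marks.
3. Starting from $[\mathbf 0,\breve{\mathbf D}_T]$, apply (5) for the events $\omega_{n(T)},\dots,\omega_1$ in that order.
4. If the resulting box is a single point, return it. Otherwise double $T$ and go to step 2.

Algorithm 7 of [6] takes $\tilde\pi$ to be Poisson and runs the SSA of $\tilde{\mathcal N}$ in step 2. Under that premise the two algorithms agree.

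**Lemma 6 (Poisson case)** *Under (a)–(e), $\tilde\pi$ is a product of Poisson distributions if and only if all the birth bounds $\tilde\Phi_i$ are constant. In that case $\breve{\mathbf D}$ is the SSA process of $\tilde{\mathcal N}$.*

**Proof** In $\tilde{\mathcal N}$, let species $j$ have total birth rate $b_j(\mathbf d)=a_j+\sum_l\beta_{jl}d_l$ and total death rate $\kappa_jd_j$. If $\tilde\pi$ is product Poisson with means $\lambda_j>0$, dividing its stationary ME by $\tilde\pi(\mathbf d)$ gives

$$\sum_j\Big[\frac{d_j}{\lambda_j}\big(b_j(\mathbf d)-\beta_{jj}\big)+\kappa_j\lambda_j-b_j(\mathbf d)-\kappa_jd_j\Big]=0\qquad\text{on }\mathbb N^m .$$

The quadratic part $\sum_{j,l}\beta_{jl}d_jd_l/\lambda_j$ of this polynomial must vanish. The $\beta_{jl}$ are non-negative, so they are all zero.

Conversely, if all $\beta_{jl}$ are zero, the product Poisson law $p$ with means $a_j/\kappa_j$ satisfies detailed balance:

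$$p(\mathbf d)\,a_j=p(\mathbf d+\mathbf e_j)\,\kappa_j(d_j+1).$$

Hence $p=\tilde\pi$ by Theorem 2. The rates (3) then raise $d_j$ at total rate $a_j$ and lower it at total rate $\kappa_jd_j$. □

If several reactions share a stoichiometry, a case not discussed in [6], rule (3) assigns each jump of $\mathbf D$ to one of them in proportion to $\tilde\Phi_i$.

**Corollary 7 (Theorem 6 of Hemberg and Barahona)** *Under (a)–(e), a path $\mathbf X$ started below $\mathbf D$ and updated by (4) is the SSA process of $\mathcal N$, and the hypotheses of the general DCFTP theorem hold. If the propensities are (anti-)monotone and $\tilde\pi$ is product Poisson, then Algorithm 7 of [6] stops almost surely and returns a sample from $\pi$.*

**Proof** The second statement is Theorem 4 combined with Lemma 6.

For the first, reversing the rates (3) shows that $\mathbf D$ is the stationary SSA process of $\tilde{\mathcal N}$ [14, Theorem 3.7.1]. It visits $\mathbf 0$ almost surely by Theorem 2. Sandwiching and funneling follow from Lemma 3, taking as the inner box a single point or a box started earlier.

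The pair $(\mathbf D,\mathbf X)$ is a non-explosive Markov chain. By (2) and (4), reaction $R_i$ changes $\mathbf X$ at rate $\Phi_i(\mathbf X)$ whatever the value of $\mathbf D$, so $\mathbf X$ is the SSA process of $\mathcal N$. It is irreducible and non-explosive with stationary distribution $\pi$, so its law converges to $\pi$ [14, Theorem 3.6.2]. □

## Applications of the theorem

### Constant bounds: First order reaction and toggle switch

The first order reaction and the toggle switch studied in [6] have positive, bounded birth propensities. So does any network whose births have Hill or Monod form with a positive basal rate. With constant bounds, (e) holds automatically and $\tilde\pi$ is Poisson. The published algorithm is therefore exact for these networks.

### Catalytic bounds: Gene expression and the repressilator

In the repressilator of [6], a protein is produced at rate $k_B+k_Rx$, where $x$ is its mRNA count. No constant bounds this rate, so by Lemma 6 the Poisson premise fails. The Poisson theorem of Gadgil, Lee and Othmer [18], cited in [6] for all linear networks, concerns conversion reactions and does not cover catalytic production.

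Theorem 4 still applies. By the Foster–Lyapunov criterion [19], (e) holds if some linear function $V$ with positive coefficients satisfies

$$\sum_i\tilde\Phi_i(\mathbf d)V(\nu_i)\le C-\varepsilon V(\mathbf d)\qquad\text{for all }\mathbf d,$$

with constants $C,\varepsilon>0$. For the repressilator, bound the Hill terms by constants and give the mRNA species sufficiently large weights in $V$.

The next example shows that the rates (3) cannot in general be replaced by those of $\tilde{\mathcal N}$, even though every reaction has a reverse reaction.

**Proposition 8 (Bias without the reversed rates)** *Let $\mathcal N$ have two species $A$ and $B$, each born at rate $1$ and dying at rate $1$ per molecule, so that the stationary mean of $B$ is $1$. Let $\tilde{\mathcal N}$ be the same network with the birth rate of $B$ raised to $1+x_A$. Run Algorithm 5 with the SSA of $\tilde{\mathcal N}$ in step 2.*

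*If $\breve{\mathbf D}_0$ is product Poisson with the stationary means $(1,2)$ of $\tilde{\mathcal N}$, then $E Z_B=2(1-e^{-1})>1$. If $\breve{\mathbf D}_0$ has the exact law $\tilde\pi$, then again $EZ_B>1$.*

**Proof** The function $V=2x_A+x_B$ gives (e), so $\breve{\mathbf D}_t=(A_t,B_t)$ visits $\mathbf 0$. The termination argument is unchanged, and $\mathbf Z$ is the final value of the path $\mathbf X$ started from $\mathbf 0$ at such a visit.

Fix $\breve{\mathbf D}$, and let $f$ be the conditional mean of $X_B/D_B$, with any value when $D_B=0$. A death of $B$ in $\mathbf D$ that leaves $D_B>0$ does not change $f$. A birth that raises $D_B$ to $n$ replaces $f$ by

$$\Big(1-\frac1n\Big)f+\frac1n\cdot\frac1{1+D_A}.$$

Births in $\mathbf D$ are deaths in $\breve{\mathbf D}$. So when $B_0>0$, the final value of $f$ is the conditional mean of $1/(1+A_\tau)$, where $\tau$ is found by scanning the deaths of $B$ in $\breve{\mathbf D}$ and stopping at a death from level $n$ with probability $1/n$. This is the rule for the death time of a tagged initial molecule of $B$. Averaging over $\breve{\mathbf D}$ therefore gives

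$$EZ_B=E\Big[\frac{B_0}{1+A_\tau}\Big],$$

where $\tau$ is exponential with mean $1$ and independent of $(B_0,A)$.

In the first case, $A_\tau$ is Poisson with mean $1$ and independent of $B_0$. This gives $2(1-e^{-1})$.

In the second case, extend the stationary process to negative times. The process $A$ is autonomous and reversible, so

$$E[B_0\mid A_0]=\int_0^\infty e^{-s}\,E[1+A_{-s}\mid A_0]\,ds=E[1+A_\tau\mid A_0].$$

Given $A_0$, the variable $A_\tau$ is non-constant and independent of $B_0$. Jensen's inequality now yields

$$EZ_B=E\Big[E[1+A_\tau\mid A_0]\ E\big[(1+A_\tau)^{-1}\mid A_0\big]\Big]>1 .\qquad\square$$

## Discussion

Written out in full, the route through [4,6] has five parts:

1. The coupled paths stay ordered, and they coalesce when $\mathbf D$ visits $\mathbf 0$.
2. The process generated backwards is, in forward time, a stationary copy of the linear network.
3. Thinning it gives a copy of the target network.
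4. The target network has a stationary distribution and converges to it.
5. A time shift and a passage to the limit identify that distribution with the law of the output.

Our proof keeps the first part, with two cases in place of six and no monotonicity assumption. It replaces the other four by identity (7) and its sum. The existence of $\pi$ becomes a conclusion. Parts 2–4 appear only in Corollary 7, where they recover the remaining assertions of [6] and play no role in the correctness of the sampler.

Monotonicity remains useful in computation. If a propensity is monotone in each species separately, the extrema in (5) lie at two opposite corners of the box. This includes a gene with both an activator and a repressor.

Two practical limitations remain. The theorem gives no bound on the coalescence time. Also, like the original, it takes $\tilde\pi$ as known. For non-constant bounds, Algorithm 5 needs samples from $\tilde\pi$ and the ratios in (3), and we do not provide a method for computing them.

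## Conclusion

For irreducible networks of unit births and linear deaths dominated by a stable linear network, conditioning on one event shows that the output of the DCFTP-SSA solves the stationary ME. This proves the theorem of Hemberg and Barahona under its stated Poisson premise. The same argument covers non-monotone propensities and, with the time-reversed rates, non-constant linear bounds.
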